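# The Existence and Uniqueness of Batch Predictive Complexity for Binary Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov complexity has a batch version (Kolmogorov) and an on-line version (Levin). The on-line version extends to other prediction games as predictive complexity, but only to the mixable ones; the simple prediction game, for example, has none. In this paper we show that the batch version extends to every bounded or mixable binary game. There is a function of individual strings that can be evaluated from any nearly shortest program and whose mean, under every simple distribution, is approximately the least expected loss. These two properties determine it on every string of length $n$ to within $\sqrt n$ times a power of $\log n$. To the same accuracy, it obeys exactly the linear inequalities that the least expected loss obeys. We also prove a criterion: the square root can be improved, or the function made semicomputable from above, if and only if the game is logarithmic.

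## 1 Introduction

A prediction algorithm reads a string one bit at a time and must predict each bit before seeing it. Its errors are priced by a loss function. For a probability distribution on strings, the difficulty of this task is the least expected loss, also called the generalized entropy. We ask whether an individual string has an equally definite difficulty.

For the logarithmic loss the answer is Kolmogorov complexity. Its batch form, the length of a shortest program, agrees with Levin's on-line form [ZL70] up to a logarithmic term. Vovk and Watkins [VW98] carried the on-line form over to other losses under the name of *predictive complexity*. Kalnishkan, Vovk, and Vyugin [KVV04a] found the limit of this approach: a binary game has predictive complexity exactly when it is mixable. This excludes the absolute-loss game and the simple prediction game, which counts mistakes. Relaxations with growing error terms are studied in [KV02, V'y02], and the connection with generalized entropy in [Kal02, KVV04b].

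We carry over the batch form instead. The main result of this paper is that the resulting *batch complexity* exists and is unique for all bounded games and all mixable games. We then extend to these games the theorem of Hammer, Romashchenko, Shen, and Vereshchagin [HRSV00] that Kolmogorov complexity and Shannon entropy satisfy the same linear inequalities. Finally, we show that our precision is optimal up to logarithmic factors in every non-logarithmic game, and that in each such game batch complexity differs by a linear term from every function semicomputable from above. The agreement between Kolmogorov's and Levin's definitions is thus peculiar to the logarithmic loss.

The construction uses a fixed-horizon form of Cover's universal forecaster [Cov74]. The *expected* loss of universal forecasters under a computable source is well understood [MF98, Hut03]. On individual sequences, Vovk [Vov15] showed that a *computable* forecaster that is optimal for the logarithmic loss is optimal for all computable proper mixable losses. Universal forecasters are not computable. Their errors on bits fixed by a computable pattern are bounded in [BK26], and the difficulty with general losses is discussed in [EHS26, Appendix B.5]. The new ingredient here is a two-sided stability theorem: once a string has been compressed nearly optimally, further compression of other strings can hardly change the total loss on it.

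## 2 Preliminaries

### 2.1 Games and Entropies

Let $\mathbb B=\{0,1\}$. We write $v\preceq x$ if $v$ is a prefix of $x$, and $x_{<k}$ for the first $k-1$ bits of $x$. The symbol $\log$ denotes the binary logarithm.

A *game* is given by a set of predictions $\Gamma$ and a loss function $\lambda:\mathbb B\times\Gamma\to(-\infty,+\infty]$. We assume that $\lambda$ is bounded below and that some prediction has finite loss on both outcomes. The *entropy* of the game is the bounded concave function
$$H(p)=\inf_{\gamma\in\Gamma}\big((1-p)\lambda(0,\gamma)+p\lambda(1,\gamma)\big),\qquad p\in[0,1].$$
For the logarithmic loss this is the Shannon entropy $h(p)$. For the square loss it is $p(1-p)$. For the absolute-loss and simple prediction games it is $\min(p,1-p)$. We call a game *logarithmic* if $H$ is a nonnegative multiple of $h$ plus an affine function.

Throughout the paper we assume that $H(p)$ can be computed to any accuracy for rational $p$, and that
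$$|H(p)-H(q)|=O\Big(|p-q|\log\frac2{|p-q|}\Big). \tag{1}$$
Bounded games satisfy (1), since their entropies are Lipschitz. So do mixable games. Indeed, mixing two predictions with weights $1-\varepsilon$ and $\varepsilon$ shows that $H((1-\varepsilon)p+\varepsilon q)$ exceeds $(1-\varepsilon)H(p)+\varepsilon H(q)$ by $O(h(\varepsilon))$, and it remains to take $q\in\{0,1\}$. If the game comes with an oracle, as in [KVV04a], all our arguments relativize.

A *weight* on $\mathbb B^n$ is a nonnegative function $a$. Let $|a|$ be its total mass, and put
$$a(v)=\sum_{x\succeq v}a(x),\qquad p_a(v)=\frac{a(v1)}{a(v)} .$$
We call $p_a(v)$ the *forecast* of $a$ at $v$. For a distribution $P$ on $\mathbb B^n$, the least expected loss of a prediction strategy is
$$H(P)=\sum_{|v|<n}P(v)H(p_P(v)). \tag{2}$$

To cover side information we also allow *schedules*. A schedule computably assigns one of finitely many games to each history $v$, and the term for $v$ in (2) then uses the entropy of that game. A bit played under the zero loss function serves purely as side information.

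### 2.2 Superloss Processes and Kolmogorov Complexity

A *superloss process* is a function $L$ on strings that vanishes on the empty string, is semicomputable from above, and has the following property: for every $v$ there is $\gamma$ with $L(v\omega)\ge L(v)+\lambda(\omega,\gamma)$ for both $\omega$. Clearly $\mathbf E_PL\ge H(P)$ for every $P$. Predictive complexity is a superloss process that is least up to an additive constant.

Let $K$ be prefix complexity. We use three standard facts (see [LV97]).

- Kraft's inequality: $\sum_x2^{-K(x)}\le1$.
- The coding theorem: if $\nu_i\ge0$ are uniformly semicomputable from below and $\sum_x\nu_i(x)\le1$, then $K(x)\le-\log\nu_i(x)+K(i)+O(1)$.
- Symmetry of information: $K(x,y)=K(y)+K(x\mid y)+O(\log n)$ for $x,y\in\mathbb B^n$.

### 2.3 Batch Complexity

A batch compression algorithm supplies better and better upper bounds $k$ on $K(x)$. We want a quantity that becomes known as soon as $k$ is nearly optimal, and that has the right mean.

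**Definition.** Let $\mathcal B$ be a real function on strings with $\mathcal B(x)=O(|x|^2)$. It is a *batch complexity with precision $r$* if there is a partial computable rational-valued function $f$ such that the following hold for all $n\ge2$ and $d\ge\log n$.

- **(B1)** If $x\in\mathbb B^n$ and $k\ge K(x)$, then $f(x,k)$ is defined. If also $k\le K(x)+d$, then $|f(x,k)-\mathcal B(x)|\le r(n,d)$.
- **(B2)** If $P$ is a distribution on $\mathbb B^n$ with rational values and $K(P)\le d$, then $|\mathbf E_P\mathcal B-H(P)|\le r(n,d)$.

For the logarithmic loss, $K$ itself is a batch complexity with precision $O(d)$. A change of the universal machine only shifts $k$ and $d$ by constants.

When no precision is named, we mean $r(n,d)=O(\sqrt{nd}\,\log^cn)$ for some $c$. We write $\approx$ and $\lesssim$ for equality and inequality up to $O(\sqrt n\log^cn)$ for some $c$, uniformly over strings of length $n$.

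## 3 The Main Result and the Idea of the Proof

**Theorem 1.** *The following hold for every game or schedule.*

*(a) A batch complexity $\mathcal B$ exists. Its precision can be made $O(\sqrt{nd}\,\log^{5/2}n)$, and $O(\sqrt{nd}\,\log^{3/2}n)$ if the losses are bounded.*

*(b) Any two batch complexities satisfy $\mathcal B(x)\approx\mathcal B'(x)$ for all $x$.*

*(c) Every superloss process $L$ satisfies $\mathcal B(x)\lesssim L(x)$ for all $x$.*

Part (a) is proved in Appendices A–C, and parts (b) and (c) in Appendix D. Note that (b) and (c) cover all strings, including those that are typical of no simple distribution.

We take for $\mathcal B(x)$ the total loss on $x$ of the forecasts
$$p(v)=\sum_{y\in\mathbb B^n,\ y\succeq v1}2^{-K(y)}\Big/\sum_{y\in\mathbb B^n,\ y\succeq v}2^{-K(y)}, \tag{3}$$
measured by a slightly smoothed loss function. The function $f(x,k)$ computes the same loss from the approximation to $K$ that is available when a program for $x$ of length at most $k$ is first found. Property (B2) is a standard estimate. The difficulty lies in (B1), because programs found later may change the forecasts along the whole of $x$.

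To see why the total loss survives, consider a special case. Take the square loss, and let the uniform distribution be laid down continuously in lexicographic order. Look at the forecasts at the moment when a random string $x$ receives its mass. If $x$ continues $v$ by 0, the subtree of $v1$ is still empty, so the forecast and the loss are both 0. If $x$ continues $v$ by 1, a uniformly distributed fraction $u$ of that subtree has been filled. The forecast is then $u/(1+u)$, and the mean loss is $\int_0^1(1+u)^{-2}du=1/2$. These forecasts are far from their final value $1/2$, yet their mean loss is exactly the final loss $1/4$.

In general, the loss paid at the moments of insertion is the integral of an exact differential. This lets us replace the enumeration, over any interval of time, by a straight segment. A martingale decomposition turns the resulting bounds on conditional means into concentration. Hence the strings whose loss later changes considerably have exponentially small total weight. Since they can be enumerated, they cannot yet have been compressed nearly optimally.

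The square loss needs no smoothing, and the proof gives the following invariance theorem.

**Corollary 1.** *Form the forecasts (3) with two different optimal prefix machines. On every $x\in\mathbb B^n$ their total square losses differ by $O(\sqrt n\log^2n)$.*

## 4 Inequalities

Fix computable length-preserving maps $T_1,\dots,T_q$ on strings. Fix also games or schedules with entropies $H_1,\dots,H_q$ and batch complexities $\mathcal B_1,\dots,\mathcal B_q$. We write $T_iP$ for the image of a distribution $P$ under $T_i$.

**Theorem 2.** *For every $x\in\mathbb B^n$ there is a distribution $P$ on $\mathbb B^n$ such that*
$$\mathcal B_i(T_ix)\approx H_i(T_iP),\qquad i=1,\dots,q. \tag{4}$$
*For any fixed rational numbers $c_1,\dots,c_q$,*
$$\min_{x\in\mathbb B^n}\sum_ic_i\mathcal B_i(T_ix)\approx\min_P\sum_ic_iH_i(T_iP). \tag{5}$$

The theorem is proved in Appendix D. By (5), a linear inequality holds for all strings if and only if it holds for all distributions, both up to $\approx$. For instance, erasing side information cannot decrease batch complexity by more than this error.

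For another application, let $y$ and $z$ consist of the odd and the even bits of $x$. Let $\mathcal B_{\rm odd}$ and $\mathcal B_{\rm even}$ correspond to the logarithmic loss charged only at odd or only at even trials. Theorem 2 gives
$$\mathcal B_{\rm odd}(x)+\mathcal B_{\rm even}(x)\approx K(x),\qquad\mathcal B_{\rm odd}(x)\lesssim K(y),\qquad\mathcal B_{\rm even}(x)\lesssim K(z).$$
So, up to $\approx$, the quantities $K(y)-\mathcal B_{\rm odd}(x)$ and $K(z)-\mathcal B_{\rm even}(x)$ are nonnegative, do not depend on the machine, and add up to the mutual information of $y$ and $z$. This is the conservation law for directed information [MM05], now for individual strings. For the on-line complexities of [CSVV08], Bauwens [Bau14] showed that the first of the three relations fails.

## 5 A Criterion for Higher Precision and Semicomputability

**Theorem 3.** *A logarithmic game has a batch complexity that has precision $O(d)$ and is semicomputable from above. For every other game there is $\kappa>0$ with the following properties.*

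*(a) If a batch complexity with precision $r$ exists, then $r(n,d)\ge\kappa\sqrt{nd}$ for all large even $n$ and all integers $d$ with $20\log n\le d\le n$.*

*(b) If $\mathcal B$ is a batch complexity and $L$ is semicomputable from above, then for all large even $n$ there is $x\in\mathbb B^n$ with $|L(x)-\mathcal B(x)|>\kappa n$.*

The proof is in Appendix E. By (a), the precision in Theorem 1 is optimal apart from the power of $\log n$, which we do not determine. Mixability does not improve the square root.

Part (b) and Theorem 1(c) compare the two complexities of a non-logarithmic mixable game, such as the square-loss game. Batch complexity is never appreciably greater than predictive complexity, and on some strings it is smaller by a linear term.

## Appendix A: The Loss at the Moment of Insertion

This appendix and the next use no computability, and all constants in them are absolute.

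Fix $M\ge3$ and a length $m\le M$. For each $v$ with $|v|<m$, let $\lambda_v:\mathbb B\times[0,1]\to[0,1]$ be $M$-Lipschitz in its second argument. Assume that it is *proper*: the expression $(1-p)\lambda_v(0,q)+p\lambda_v(1,q)$ attains its minimum over $q$ at $q=p$. For a positive weight $a$ on $\mathbb B^m$ put
$$\ell_a(x)=\sum_{k=1}^m\lambda_{x_{<k}}\big(x_k,p_a(x_{<k})\big).$$

The first lemma is well known (cf. [MF98, Hut03]).

**Lemma 1.** *Let $P$ be a distribution concentrated on the extensions of $v$, and let $b$ be a positive weight with $b(x)\ge\varepsilon b(v)P(x)$ for all $x$. Let $R(b)$ be the $P$-expected loss of the forecasts of $b$ over the $j$ trials following $v$. Then*
$$0\le R(b)-R(P)\le\sqrt{2j\ln(1/\varepsilon)} .$$

*Proof.* At a history $w$, put $p=p_P(w)$ and $q=p_b(w)$. The function $\lambda_w(\cdot,q)-\lambda_w(\cdot,p)$ has nonnegative mean under $p$ and nonpositive mean under $q$. Its mean under $p$ is therefore at most $2|p-q|$. By Pinsker's inequality this is at most $\sqrt{2\,\mathrm{KL}(p\|q)}$. By the chain rule, the expected sum of these divergences over the $j$ trials is at most $\ln(1/\varepsilon)$. Now apply the Cauchy–Schwarz inequality. □

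**Lemma 2.** *Let $a_t$, $t\in[0,1]$, be a continuous, piecewise linear, nondecreasing family of weights on $\mathbb B^m$. Suppose that $a_0=0$, that $a_t$ is positive for $t>0$, and that $|a_1|=1$. Let $(X,\tau)$ have the law $\Pr\{X=x,\ \tau\le t\}=a_t(x)$. There is a constant $C_1\ge1$ such that, for all $z\ge\ln M$,*
$$\Pr\big\{|\ell_{a_\tau}(X)-\ell_{a_1}(X)|>C_1z\sqrt m\,\ln M\big\}\le e^{-z}.$$

*Proof.* By appending trials with zero loss, we may assume that $m$ is a power of 2 and $m\le2M\le e^{2z}$. Write $p_t=p_{a_t}$. The difference to be estimated is $\sum_kY_k$, where
$$Y_k=\lambda_{X_{<k}}\big(X_k,p_\tau(X_{<k})\big)-\lambda_{X_{<k}}\big(X_k,p_1(X_{<k})\big)\in[-1,1].$$

**The filtration.** Let $N=\lceil e^{20z}\rceil$. For each $w$, cut $[0,1]$ into $N$ consecutive intervals, on each of which $a_t(w)$ grows by $a_1(w)/N$. Let $\mathcal F_k$ be generated by the first $k$ bits of $X$ and by the indices of the intervals containing $\tau$ for $w=X_{<1},\dots,X_{<k}$. Up to null sets, an atom of $\mathcal F_k$ has the form
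$$\{X\succeq v,\ s<\tau\le t\},\qquad|v|=k, \tag{6}$$
and there are at most $mN$ atoms for each $v$.

On the $j$th interval for $w$, the forecast $p_t(w)$ varies by at most $1/j$. Given $X\succeq w$, the index $j$ is uniform on $\{1,\dots,N\}$. Hence
$$\mathbf E\,|Y_k-\mathbf E(Y_k\mid\mathcal F_k)|\le M(1+\ln N)/N. \tag{7}$$

**Straightening the enumeration.** Put $W_w(b)=\min_q\sum_\omega b(w\omega)\lambda_w(\omega,q)$. For positive weights $b$ and $b'$, propriety gives the "be the leader" inequalities (cf. [KaV05])
$$\sum_\omega(b'-b)(w\omega)\,\lambda_w(\omega,p_{b'}(w))\le W_w(b')-W_w(b)\le\sum_\omega(b'-b)(w\omega)\,\lambda_w(\omega,p_b(w)).$$
The forecasts are continuous for $t>0$ and the losses are bounded. Passing to the limit in Riemann sums, we get
$$\int_s^t\sum_\omega\lambda_w(\omega,p_u(w))\,da_u(w\omega)=W_w(a_t)-W_w(a_s). \tag{8}$$
The integral thus keeps its value if the path from $a_s$ to $a_t$ is replaced by a straight segment.

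For a block of trials $I=\{k+1,\dots,k+j\}$, put
$$\mathcal F_I=\mathcal F_k,\qquad Z_I=\mathbf E\Big(\sum_{i\in I}Y_i\ \Big|\ \mathcal F_I\Big).$$
Consider an atom (6). Let $D=a_t-a_s$ and $\varepsilon=D(v)/a_1(v)$. On this atom $X$ has the law $P(x)=D(x)/D(v)$, $x\succeq v$. Apply (8) to every $w\succeq v$ with $k\le|w|<k+j$. In the notation of Lemma 1, the result is
$$Z_I=\int_0^1\big(R(a_s+\theta D)-R(a_1)\big)\,d\theta. \tag{9}$$
In particular, $Z_{\{1,\dots,m\}}=0$. Lemma 1 applies to $a_1$ with the parameter $\varepsilon$, and to $a_s+\theta D$ with the parameter $\theta\varepsilon$. Since $\int_0^1\ln(1/\theta)\,d\theta=1$, we obtain
$$|Z_I|\le\sqrt{2|I|\,(1+\ln(1/\varepsilon))}.$$

The atoms of $\mathcal F_I$ with $\varepsilon<N^{-2}$ have total probability at most $m/N$. Let $Z'_I$ equal 0 on these atoms and $Z_I$ elsewhere. With $\sigma=1+2\ln N=O(z)$ we have
$$|Z'_I|\le\sqrt{2|I|\sigma},\qquad\mathbf E|Z_I-Z'_I|\le|I|\,m/N. \tag{10}$$

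**The martingale decomposition.** We use a dyadic decomposition of the kind found in [PUW07]. Let $I$ range over the dyadic blocks of length at least 2, and let $I^-$ and $I^+$ be the left and right halves of $I$. We have
$$Z_{I^-}+Z_{I^+}-Z_I=Z_{I^+}-\mathbf E(Z_{I^+}\mid\mathcal F_I).$$
Summing over $I$ and using $Z_{\{1,\dots,m\}}=0$ gives
$$\sum_kY_k=\sum_k\big(Y_k-\mathbf E(Y_k\mid\mathcal F_{k-1})\big)+\sum_I\big(Z_{I^+}-\mathbf E(Z_{I^+}\mid\mathcal F_I)\big).$$

Replace $Y_k$ by $\mathbf E(Y_k\mid\mathcal F_k)$ in the first sum on the right, and $Z$ by $Z'$ in the second. By (7) and (10), the expected absolute value of the change is at most
$$\frac{mM(1+\ln N)+m^2\log m}{N}\le\frac{e^{-z}}2 .$$
So the change exceeds 1 with probability at most $e^{-z}/2$.

The first sum is now a sum of $m$ martingale differences, each conditionally confined to an interval of length 2. In the second sum, the blocks of length $2j$ contribute $m/(2j)$ martingale differences, each conditionally confined to an interval of length $2\sqrt{2j\sigma}$. We thus have $1+\log m$ martingales, and for each the squared lengths add up to at most $4m\sigma$.

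By the Hoeffding–Azuma inequality, each of them exceeds $\sqrt{10m\sigma z}$ in absolute value with probability at most $2e^{-5z}$. These probabilities add up to at most $e^{-z}/2$. Hence, with probability at least $1-e^{-z}$,
$$\Big|\sum_kY_k\Big|\le1+(1+\log m)\sqrt{10m\sigma z}=O(z\sqrt m\,\ln M).\qquad\square$$

## Appendix B: The Loss at an Arbitrary Stage

We now let every string choose its own worst moment. Put $\theta_m=1/(2C_1\sqrt m\,\ln M)$.

**Lemma 3.** *If $a_0\le a_1\le\dots\le a_T=a$ are positive weights on $\mathbb B^m$, then*
$$\sum_x\max_s\ a_s(x)\,e^{\theta_m|\ell_{a_s}(x)-\ell_a(x)|}\le M^{O(1)}|a| .$$

*Proof.* Let $s(x)$ attain the maximum, and put $\delta=M^{-2}$. Build a piecewise linear path of weights starting from 0. For $s=0,\dots,T$ in turn, first add $a_s-a_{s-1}$, where $a_{-1}=0$. Then add an extra mass $\delta a_s(x)$ to every $x$ with $s(x)=s$.

While the extra masses of stage $s$ are being added, the current weight lies between $a_s$ and $(1+\delta)a_s$. Its forecasts are within $\delta$ of those of $a_s$, so its loss on any string is within $mM\delta\le1$ of $\ell_{a_s}$. In the same way, the loss of the final weight is within 1 of $\ell_a$.

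Normalize the path to have final mass 1, which changes no forecast. Let $S$ be the difference of losses in Lemma 2, and let $V=e^{\theta_m|S|}$. That lemma gives $\Pr\{V>y\}\le y^{-2}$ for $y\ge\sqrt M$, so $\mathbf EV\le2\sqrt M$. On the other hand, the extra masses alone contribute to $\mathbf EV$ at least $\delta e^{-2}/(2|a|)$ times the sum in the statement. □

The next lemma sharpens the exponential tail to a Gaussian one.

**Lemma 4.** *Let $n\le M$, and let $2^{-M}\le a_0\le\dots\le a_T=a$ be weights on $\mathbb B^n$ with $|a|\le1$. There is a constant $C_2\ge1$ such that, for all $u\ge\ln M$,*
$$\sum_x\max_s\ a_s(x)\,\mathbf 1\big\{|\ell_{a_s}(x)-\ell_a(x)|>C_2\sqrt{nu}\,\ln^{3/2}M\big\}\le e^{-u}.$$

*Proof.* For $u>n$ the sum is zero, so assume $u\le n$. Let $m=\lceil n\ln M/u\rceil$ and $\theta=\theta_m/2$. Cut the $n$ trials into at most $2u/\ln M$ consecutive blocks of length at most $m$.

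Fix a history $v$ at the start of a block, and let $y$ range over its continuations through the block. Put $P_s(y)=a_s(vy)/a_s(v)$, and let $\ell_s(y)$ be the loss of the forecasts of $a_s$ on the block. We claim that
$$\sum_y\max_sP_s\,e^{\theta(\ell_s-\ell_T)}\le M^{O(1)},\qquad\sum_y\max_s\sqrt{P_sP_T}\;e^{\theta(\ell_T-\ell_s)}\le M^{O(1)}. \tag{11}$$

Split the stages into at most $M+1$ consecutive epochs, within each of which $a_s(v)$ changes by a factor of at most 2. It suffices to prove (11) for $s$ in one epoch. Let $t$ be its last stage. Then $P_s\le2P_t$, and Lemma 3 applied to the weights $y\mapsto a_s(vy)$ gives
$$\sum_y\max_sP_s\,e^{2\theta|\ell_s-\ell_t|}\le M^{O(1)}. \tag{12}$$

Under $P_t$, the increments of $\ell_t-\ell_T$ lie in $[-1,1]$ and have nonpositive conditional means, by propriety. The same holds with $t$ and $T$ exchanged. Since $2\theta^2m\le1$, Hoeffding's lemma gives
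$$\sum_yP_t\,e^{2\theta(\ell_t-\ell_T)}\le e,\qquad\sum_yP_T\,e^{2\theta(\ell_T-\ell_t)}\le e. \tag{13}$$
The Cauchy–Schwarz inequality, applied to (12) and to each inequality of (13) in turn, proves (11).

Now multiply (11) over the blocks. To do so, bound the maximum of a product by the product of the maxima, and sum from the last block backwards. For the second inequality use $a_s(x)\le\sqrt{a_s(x)a(x)}$. Adding the two results, we get
$$\sum_x\max_s\ a_s(x)\,e^{\theta|\ell_{a_s}(x)-\ell_a(x)|}\le2M^{O(u/\ln M)}=e^{O(u)}.$$
The lemma follows by Markov's inequality, since $u/\theta=O(\sqrt{nu}\,\ln^{3/2}M)$. □

## Appendix C: Proof of Existence

Here we prove Theorem 1(a). Fix $n\ge2$.

**Smoothing.** Let $\widetilde H$ be the Bernstein polynomial of $H$ of degree $N=n^4$, and let $\mu$ be the modulus of continuity of $H$. The following facts are classical [Lor53]. First, $|\widetilde H-H|\le2\mu(N^{-1/2})$. Second, $\widetilde H'/N$ and $\widetilde H''/(N(N-1))$ are weighted averages of the first and second differences of $H$ with step $1/N$. By (1), it follows that $\widetilde H$ is concave and
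$$|\widetilde H-H|=O(1/n),\qquad|\widetilde H'|=O(\log n),\qquad|\widetilde H''|=O(n^5).$$
For a bounded game, $|\widetilde H'|=O(1)$.

The loss function
$$\tilde\lambda(\omega,p)=\widetilde H(p)+(\omega-p)\widetilde H'(p)$$
is proper, has entropy $\widetilde H$, and has Lipschitz constant $O(n^5)$. Its values lie in an interval of length $G\ge1$, where $G=O(\log n)$ in general and $G=O(1)$ for bounded games. For a schedule, we smooth each of its games in this way.

Let $\ell_a$ now denote the total loss under $\tilde\lambda$. After an affine rescaling, Lemmas 1 and 4 apply with $M=n^{O(1)}$ and with all differences of losses multiplied by $G$.

**The construction.** Let $K_s(x)$ be computable nonincreasing integer approximations to $K(x)$, starting from $K_0(x)=2n+O(1)$. On $\mathbb B^n$ put $a_s(x)=2^{-K_s(x)}$ and $a(x)=2^{-K(x)}$. Then $a_s=a$ for all large $s$, and we may take $M\ge K_0$. Define
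$$\mathcal B(x)=\ell_a(x).$$
To compute $f(x,k)$, find the first $s$ with $K_s(x)\le k$ and output $\ell_{a_s}(x)$ to within 1.

**Property (B2).** If $K(P)\le d$, the coding theorem gives $a\ge2^{-d-O(1)}P$. By Lemma 1,
$$0\le\mathbf E_P\mathcal B-\widetilde H(P)=O(G\sqrt{nd}).$$
Also $|\widetilde H(P)-H(P)|=O(1)$.

**Property (B1).** For integers $u\ge\ln M$, put $\rho(u)=GC_2\sqrt{nu}\,\ln^{3/2}M$. We choose $G$, $M$, and $C_2$ so that this is computable from $n$ and $u$. Define
$$\nu_{n,u}(x)=\sup\big\{a_s(x):\ |\ell_{a_s}(x)-\ell_{a_t}(x)|>2\rho(u)\text{ for some }t>s\big\},$$
where $\sup\varnothing=0$. These functions are uniformly semicomputable from below.

If $s$ and $t$ are as in this definition, one of the two losses differs from $\ell_a(x)$ by more than $\rho(u)$. Since $a_t\ge a_s$, Lemma 4 gives $\sum_x\nu_{n,u}(x)\le e^{-u}$. The coding theorem then yields a constant $c>0$ such that
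$$2^{-K(x)}\ge\frac{c\,e^u\,\nu_{n,u}(x)}{n^2u^2}. \tag{14}$$

Let $K(x)\le k\le K(x)+d$, and let $s$ be the stage used by $f(x,k)$. Suppose that $|\ell_{a_s}(x)-\ell_a(x)|>2\rho(u)$. Then $\nu_{n,u}(x)\ge2^{-K(x)-d}$, and (14) gives $ce^u\le2^dn^2u^2$. Since $d\ge\log n$, this is false for $u=\lceil Cd\rceil$ with a large constant $C$. Therefore
$$|f(x,k)-\mathcal B(x)|\le1+2\rho(\lceil Cd\rceil)=O\big(G\sqrt{nd}\,\log^{3/2}n\big).\qquad\square$$

## Appendix D: Uniqueness and Inequalities

We use the typization method known from [HRSV00]: a string is replaced by the set of all strings with the same parameters. Property (B1) is what allows batch complexities to be among these parameters.

*Proof of Theorem 2.* Let $f_i$ be the function from (B1) for $\mathcal B_i$. Given $x\in\mathbb B^n$, put
$$k_i=K(T_ix),\qquad l_i=K(x\mid T_ix),\qquad b_i=\lfloor f_i(T_ix,k_i)\rfloor .$$
By (B1), $b_i\approx\mathcal B_i(T_ix)$. Let $A$ be the set of all $y\in\mathbb B^n$ such that, for every $i$,
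$$K(T_iy)\le k_i,\qquad K(y\mid T_iy)\le l_i,\qquad\lfloor f_i(T_iy,k_i)\rfloor=b_i .$$

The set $A$ contains $x$ and can be enumerated from $O(\log n)$ bits of information. Hence $j=\lfloor\log|A|\rfloor\ge K(x)-O(\log n)$. Let $P$ be uniform on the first $2^j$ elements enumerated into $A$. Then $P$ and all $T_iP$ have complexity $O(\log n)$.

With $P$-probability at least $1-n^{-2}$ we have $K(y)\ge j-2\log n$. For such $y$,
$$K(T_iy)\ge K(y)-l_i-O(1)\ge K(x)-l_i-O(\log n)\ge k_i-O(\log n),$$
where the last step is symmetry of information. So (B1) gives $\mathcal B_i(T_iy)\approx b_i$. The remaining $y$ change the mean of $\mathcal B_i(T_iy)$ by $O(1)$. Now (B2) gives $H_i(T_iP)\approx b_i$, which proves (4).

By (4), the right-hand side of (5) is $\lesssim$ the left-hand side. Conversely, a rational distribution $P$ that attains the right-hand side to within 1 can be computed from $n$. By (B2), the mean of $\sum_ic_i\mathcal B_i(T_iy)$ under this $P$ is $\approx$ the right-hand side. The minimum does not exceed the mean. □

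*Proof of Theorem 1(b) and (c).* For (b), apply (4) to $\mathcal B$ and $\mathcal B'$, with the identity maps.

For (c), we may assume that $L(x)\le n^3$. Since also $L(x)\ge-O(n)$, the integer $\lfloor L(x)\rfloor$ has complexity $O(\log n)$. Add the enumerable condition $L(y)<\lfloor L(x)\rfloor+1$ to the definition of $A$. The same proof gives
$$\mathcal B(x)\approx H(P)\le\mathbf E_PL\le L(x)+1.\qquad\square$$

*Proof of Corollary 1.* The square loss is proper, bounded, and Lipschitz, so it can serve as $\tilde\lambda$ in Appendix C. Each of the two total losses is therefore a batch complexity with precision $O(\sqrt{nd}\,\log^{3/2}n)$. The proof of (4) uses only $d=O(\log n)$. □

## Appendix E: Proof of the Criterion

Suppose first that $H(p)=\alpha h(p)+\beta_0(1-p)+\beta_1p$ with $\alpha\ge0$. Then $\alpha K(x)+\sum_k\beta_{x_k}$ is semicomputable from above. It is a batch complexity with precision $O(d)$, by Kraft's inequality and the coding theorem.

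From now on the game is not logarithmic. In such a game, the optimal loss on a string depends on how probability is shared among other strings. We will postpone that choice until $f$ has answered.

### A pair of distributions on two bits

**Lemma 5.** *There are positive rational distributions $\pi_0,\pi_1$ on $\mathbb B^2$ that agree on 00 and on 10, and a rational multiple $\eta$ of $\mathbf 1_{00}-\mathbf 1_{10}$, such that $\pi_0+\eta$ and $\pi_1-\eta$ are positive and*
$$\Delta=\tfrac12\big(H(\pi_0+\eta)+H(\pi_1-\eta)-H(\pi_0)-H(\pi_1)\big)>0 .$$

*Proof.* Let $U$ be the set of $s\in(0,1)$ such that $H$ is differentiable at $1-s$. Its complement in $(0,1)$ is countable. By concavity, the function
$$\varphi(s)=H(1-s)-(1-s)H'(1-s)$$
is monotone on $U$.

Let $\pi$ give the strings $00,01,10,11$ the positive probabilities $a,\ s-a,\ b,\ 1-s-b$. If $s$, $a/s$, and $b/(1-s)$ lie in $U$, then by (2) the derivative of $H(\pi)$ in the direction $\mathbf 1_{00}-\mathbf 1_{10}$ is
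$$-H'(1-s)+\varphi(a/s)-\varphi\big(b/(1-s)\big). \tag{15}$$
Suppose that, for some $a$ and $b$, this takes different values at two admissible points $s_0,s_1$. Take the corresponding distributions as $\pi_0,\pi_1$. A small $\eta$ of the right sign gives $\Delta>0$. Since $H$ is continuous, all the parameters can then be made rational.

Suppose there are no such points. Then, for any $s_0,s_1\in U$, the difference $\varphi(a/s_0)-\varphi(a/s_1)$ is the same for all but countably many $a<\min(s_0,s_1)$. Let $\psi$ be the right-continuous monotone version of $t\mapsto\varphi(e^{-t})$ on $(0,\infty)$. Every $w>0$ equals $\ln(s_0/s_1)$ for some $s_0,s_1\in U$. So $\psi(t+w)-\psi(t)$ does not depend on $t$, and the monotone function $\psi$ must be affine.

Thus $\varphi(s)=\beta-\alpha\log s$ almost everywhere. Now $(H(p)/p)'=-\varphi(1-p)/p^2$ almost everywhere, and $H$ is locally Lipschitz on $(0,1)$. Hence $\varphi$ determines $H$ up to a multiple of $p$, and $H(p)=\alpha h(p)+\beta(1-p)+\beta'p$. Concavity forces $\alpha\ge0$. The game is logarithmic, contrary to our assumption. □

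### Postponed coins

Let $n$ be even, and let $\varepsilon\in(0,1]$ be rational. Attach a *coin* $\xi_v\in\{0,1\}$ to every $v$ of even length less than $n$. The coins define two distributions on $\mathbb B^n$. After the history $v$, the next two bits have the law $\pi_{\xi_v}$ under $P$ and the law $\pi_{\xi_v}+(-1)^{\xi_v}\varepsilon\eta$ under $Q$.

Order $\mathbb B^n$ lexicographically by two-bit blocks, with $00<10<01<11$. Two players go through the strings $x$ in this order.

1. The first player fixes, unless they are already fixed, the coins $\xi_v$ with $v01\preceq x$ or $v11\preceq x$. This determines $P(x)$.
2. The second player names an integer $g(x)\in[-n^3,n^3]$.

At the end all coins are fixed, and the first player receives
$$\Pi=\big(H(Q)-\mathbf E_Qg\big)-\big(H(P)-\mathbf E_Pg\big).$$

**Lemma 6.** *From $n$ and $\varepsilon$ one can compute a strategy for the first player that guarantees $\Pi\ge\varepsilon\Delta n/2-1$.*

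*Proof.* Fix a deterministic strategy for the second player, and toss the coins independently and fairly. The coins $\xi_v$ with $v00\preceq x$ or $v10\preceq x$ are fixed only after $g(x)$ has been named. Neither $g(x)$ nor $P(x)$ depends on them, and the average of $Q(x)$ over them is $P(x)$. So $\mathbf E_Qg$ and $\mathbf E_Pg$ have the same mean over the coins.

Under either distribution, the probability of reaching $v$ does not depend on $\xi_v$. By (2), the mean of $H(Q)-H(P)$ is therefore
$$\frac n4\big(H(\pi_0+\varepsilon\eta)+H(\pi_1-\varepsilon\eta)-H(\pi_0)-H(\pi_1)\big).$$
This is at least $\varepsilon\Delta n/2$, because $H(\pi)$ is concave in $\pi$.

Hence no strategy of the second player keeps $\Pi$ below $\varepsilon\Delta n/2$. The play is finite and has perfect information, so the first player can guarantee this amount. Backward induction, with the payoffs computed to within $1/2$, finds the required strategy. □

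We run this strategy against an algorithm that produces the replies $g(x)$. In each use below, the play is determined by $n$ and at most one integer $d\le n$. Even if some reply never arrives, the values $P(x)$ determined so far are enumerable and have sum at most 1. By the coding theorem, for large $n$ every string reached in the play satisfies
$$K(x)\le k(x):=\lceil-\log P(x)+3\log n\rceil .$$
So $f(x,k(x))$ is defined. Let $\bar f(x)$ be this value, rounded up and clipped to $[-n^3,n^3]$. For large $n$ we also have $|\mathcal B(x)|\le n^3$. If the play finishes, then $K(P),K(Q)\le3\log n$.

### Proof of Theorem 3(a)

Let the reply be $g=\bar f$. Then the play finishes. Whatever the coins are,
$$\mathbf E_Q\frac{Q(x)}{P(x)}=\big(1+O(\varepsilon^2)\big)^{n/2}.$$
Choose $\varepsilon=1/\lceil C\sqrt{n/d}\,\rceil$, with an integer constant $C$ so large that this is at most $2^{d/4}$. Then $Q\{Q(x)>2^{d/2}P(x)\}\le2^{-d/4}$.

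Let $P'$ be either $P$ or $Q$. By Kraft's inequality,
$$P'\{K(x)<-\log P'(x)-d/4\}\le2^{-d/4}.$$
Recall that $d\ge20\log n$. Outside a set of $P'$-probability at most $2n^{-5}$, we therefore have
$$K(x)\ge-\log P(x)-3d/4\ge k(x)-d,$$
and there (B1) gives $|g(x)-\mathcal B(x)|\le r(n,d)+1$. Together with (B2), this yields
$$|\mathbf E_{P'}g-H(P')|\le2r(n,d)+2.$$
By Lemma 6, $4r(n,d)+4\ge\varepsilon\Delta n/2-1$. The right-hand side is at least a positive constant times $\sqrt{nd}$ for large $n$, and the constant depends only on the game. □

### Proof of Theorem 3(b)

Take $\varepsilon=1$ and a positive rational $\kappa<\Delta/6$ that is also small enough for part (a). Suppose that $|L-\mathcal B|\le\kappa n$ on $\mathbb B^n$ for a large even $n$.

To reply to $x$, wait until one of two enumerable events is observed.

- If $L(x)<f(x,k(x))+2\kappa n$ is observed first, reply $g(x)=\bar f(x)$.
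- If $K(x)<k(x)-9\log n$ is observed first, reply $g(x)=n^3$.

If the second event does not occur, then (B1) gives $|f(x,k(x))-\mathcal B(x)|=o(n)$, and so the first one does. Thus the play finishes.

Either reply satisfies $\mathcal B(x)\le g(x)+3\kappa n$. By (B2),
$$H(Q)-\mathbf E_Qg\le3\kappa n+o(n).$$
By Kraft's inequality, the second event has $P$-probability at most $2n^{-6}$. Outside it, $g(x)\le\mathcal B(x)+o(n)$. By (B2) again,
$$\mathbf E_Pg-H(P)\le o(n).$$
So $\Pi\le3\kappa n+o(n)$, whereas Lemma 6 gives $\Pi\ge\Delta n/2-1$. For large $n$ this is a contradiction. □
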